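# The Price of Random Component Selection in Kalman Fusion Estimation with Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sink node that cannot transmit an $n$-dimensional estimate may transmit $r$ randomly chosen components of it. This paper compares that strategy with optimal linear compression. The plant is linear and Gaussian, the link delays are constant and known, and the centralized Kalman filter is assumed to converge. The nodes share a random seed and send components of their additive contributions to the centralized estimate.

Selection probabilities and constant fusion gains are obtained from a standard Riccati equation. For $\kappa<r<n$, the resulting excess mean square error over the centralized filter is at most $r/(r-\kappa)$ times that of any scheme delivering $k$ linear functionals of all measurements per step, including time-varying and adaptive schemes. (If that benchmark is zero, the excess can be made arbitrarily small.) The number $\kappa$ depends only on $k$ and the singular values of the system matrix $A$, and is at most $k\ln(1+n/k)+2k+2$ when $\|A\|_2\le1$.

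Two lower bounds complement this result. On suitable high-dimensional systems with $\|A\|_2\le 1$, every selection rule based on past transmissions loses asymptotically a factor of at least $1+(\kappa-6k)/r$, so the logarithm is necessary. For steady-state designs, $r/(r-\kappa)$ is asymptotically the best possible function of $\kappa/r$. Finally, a stable steady-state estimator exists for all delays whenever $r>\sum_{|\lambda|>1}(1-|\lambda|^{-2})$, summed over the eigenvalues of $A$. For independent, identically distributed selections, this threshold is attained by diagonal plants.

## I. Introduction

Multi-sensor fusion estimation reconstructs the state of a physical process from data that several sink nodes send to a fusion center (FC). In large cyber-physical systems the state has many components, while a link carries only a few numbers per step and delivers them late. The transmitted signal must therefore be reduced in dimension.

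There are two common ways to do so. *Linear compression* sends a few optimized linear combinations of the data. *Component selection* sends a few coordinates of an estimate, often drawn at random from a fixed distribution. Selection is simple and admits steady-state fusion rules. However, the coordinates are dictated by the application and may be badly aligned with the dynamics. A designer thus needs to know how to choose the probabilities, and how many components are needed to match the best linear compression.

### A. Related Work

Stochastic component selection for fusion estimation was developed by Chen and coauthors [1], [2]. The starting point of this paper is [1]. It fills in untransmitted components by prediction, derives optimal fusion weights under constant delays, and gives sufficient matrix inequalities for convergence to a steady state. These inequalities test given probabilities. They do not say when suitable probabilities exist, and they do not compare the error with that of other reductions.

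Optimal linear compression has been studied for static problems and for single fusion steps [3]–[5]. For a dynamic plant, each compression also affects all later errors. In the related area of sensor selection, error bounds for random schedules appear in [6], [7], and choosing a best fixed sensor set is hard to approximate within any constant factor [8]. Determinantal distributions built from observability Gramians were recently proposed in [9]. These works do not bound the error of selection by that of arbitrary linear compression.

The closest earlier result concerns a single random vector, which corresponds to $A=0$. There the question is column subset selection. Volume sampling [10] of $r$ coordinates comes within a factor $(r+1)/(r+1-k)$ of the best rank-$k$ compression, and this is essentially optimal [11]. See [12] for refinements and [13] for recent guarantees for a cheaper sampling rule. Applying the static bound at every step does not settle the dynamic question. Each scheme compresses its own prediction error, so the one-step factors can compound over time.

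### B. Contributions

Under the model of Section II, the results are as follows.

- One Riccati equation, with a scalar parameter found by bisection, gives all $\binom nr$ selection probabilities and the corresponding constant gains (Theorem 1).
- For $\kappa<r<n$, this design is within a factor $r/(r-\kappa)$ of every adaptive rank-$k$ linear compression (Theorem 2). The factor does not depend on the noise covariances, measurement matrices, delays or number of nodes. This is the main result.
- For nonexpansive plants, $\kappa$ cannot in general be lowered by more than $6k$ to first order in $\kappa/r$, even with adaptive schedules and optimal estimators (Theorem 3). For steady-state designs, the whole curve $r/(r-\kappa)$ is attained asymptotically (Theorem 4).
- A delay-independent condition on the eigenvalues guarantees a stable design in any coordinates. It is exact for diagonal plants under i.i.d. selection (Theorem 5).

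Section II states the problem, Section III constructs the estimator, and Section IV analyzes it. Examples and conclusions follow in Sections V and VI. The proofs are in the Appendix.

*Notations:* Inequalities between symmetric matrices are in the semidefinite order, and $\ln^+u=\max\{\ln u,0\}$ with $\ln^+0=0$. The eigenvalues and singular values of $A$ are $\lambda_j$ and $\sigma_j$, counted with multiplicity. For $S\subset\{1,\dots,n\}$, $H_S$ consists of the rows of $I_n$ indexed by $S$, and $X_S=H_SXH_S^{\rm T}$. The $i$th elementary symmetric polynomial of a vector $\mu$ is $e_i(\mu)$, and $\mu_{-j}$ omits the $j$th entry. For $X\ge0$ and $c>0$,
$$f(X)=X(I+X)^{-1},\qquad \ell_c(X)=\ln\det(I+cX).$$
Since $f(X)=I-(I+X)^{-1}$, the map $f$ preserves order. Also $f(X)\le X$ and $f(X)\le I$.

## II. Problem Formulation

### A. Plant, Delays and Transmitted Components

The plant and its $L$ sink nodes are described by
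$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\tag{1}$$
with $x(t)\in\mathbb R^n$. The vectors $x(0)$, $w(t)$ and $v_i(t)$ are independent, zero-mean and Gaussian. The noise covariances are $Q_w\ge0$ and $Q_{v_i}\ge0$. Link $i$ has a known integer delay $d_i\ge0$.

Let $\mathbf y(t)$ stack all $y_i(l)$ with $0\le l\le t-d_i$. With unlimited bandwidth, the FC would compute the *centralized estimate*
$$s(t)={\rm E}\{x(t)\mid\mathbf y(t)\},$$
whose error covariance is denoted by $\Sigma(t)$. The following is assumed throughout.

**Assumption 1.** $\Sigma(t)$ converges to a matrix $\Sigma$.

This holds if all $Q_{v_i}>0$, $(A,Q_w^{1/2})$ is stabilizable, and $(A,{\rm col}\{C_i\})$ is detectable. Indeed, standard filtering theory [14] then applies to the stacked state $(x(t),\dots,x(t-\max_i d_i))$. No single node needs to detect the plant.

Since ${\rm E}\{s(t)\mid\mathbf y(t-1)\}=As(t-1)$, one has
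$$s(t)=As(t-1)+\nu(t),\tag{2}$$
where $\nu(t)$ is Gaussian and independent of $\mathbf y(t-1)$. Its covariance $Q(t)=A\Sigma(t-1)A^{\rm T}+Q_w-\Sigma(t)$ converges to a matrix $Q\ge0$.

By linearity, $s(t)=\sum_i s_i(t)$, where $s_i(t)$ is the output of the centralized filter when all measurements except those of node $i$ are set to zero. Decompositions of this kind go back to Speyer [15]. Node $i$ can compute $s_i(t)$ at time $t-d_i$.

Using a common seed, all nodes generate the same set $S(t)$ of $r$ indices. Node $i$ sends $H_{S(t)}s_i(t)$. At time $t$ the FC adds the packets to obtain $z(t)=H_{S(t)}s(t)$, and computes
$$\hat x(t)=A\hat x(t-1)+K_{S(t)}\big[z(t)-H_{S(t)}A\hat x(t-1)\big],\qquad \hat x(-1)=0.\tag{3}$$

**Remark 1.** As in [1], each link carries a fixed number of randomly selected components. Three features differ: the nodes send $s_i$ rather than their stand-alone estimates, they use a common index set, and the received components also correct the untransmitted ones. Example 2 shows why the last change matters. Bounded time-varying delays can be made constant by buffering, as in [1].

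### B. Problem of Interest

Let $\omega$ be a random seed independent of the plant and measurement variables. Three nested classes of schemes are considered.

1. A *rank-$k$ linear scheme* delivers $z(t)=G(t)\mathbf y(t)\in\mathbb R^k$. The matrix $G(t)$ may be any measurable function of $\omega,z(0),\dots,z(t-1)$. The estimate $\hat x(t)$ may be any measurable function of $\omega,z(0),\dots,z(t)$.
2. An *$r$-component selection scheme* is a rank-$r$ linear scheme with $z(t)=H_{S(t)}s(t)$, where $S(t)$ is a function of $\omega,z(0),\dots,z(t-1)$.
3. A *steady-state design* is a selection scheme in which the sets $S(t)$ are i.i.d. functions of $\omega$ and the estimator is (3), with one fixed gain $K_S$ for each set $S$.

The error $x(t)-s(t)$ is independent of $(\omega,\mathbf y(t))$. Hence the mean square error (MSE) of any scheme is ${\rm Tr}\,\Sigma(t)+{\rm E}\|s(t)-\hat x(t)\|^2$. Define its *excess MSE* by
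$$D=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}{\rm E}\|s(t)-\hat x(t)\|^2 .$$
Let $D_k^{\rm lin}$, $D_r^{\rm sel}$ and $D_r^{\rm ss}$ be the infima of $D$ over the three classes, so that $D_r^{\rm lin}\le D_r^{\rm sel}\le D_r^{\rm ss}$. Two problems are addressed:

1) Construct a steady-state design whose excess MSE is close to $D_k^{\rm lin}$, and find how large $r$ must be for this.

2) Find how large $r$ must be for a stable steady-state design to exist.

**Remark 2.** The benchmark $D_k^{\rm lin}$ allows the encoder to combine the entire measurement histories of all nodes. In general, implementing it takes $k$ numbers from each node, added at the FC, just as (3) takes $r$ from each node. A scheme in which the FC keeps $k_i$ separate numbers from node $i$ is covered with $k=\sum_ik_i$. In none of the classes may the choice of $G(t)$ or $S(t)$ depend on untransmitted data.

## III. Steady-State Fusion Estimator Design

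Let $1\le r<n$. To a matrix $X>0$, associate the probabilities and gains
$$\pi_S=\frac{\det X_S}{\sum_{|S'|=r}\det X_{S'}},\qquad K_S=XH_S^{\rm T}X_S^{-1}\qquad(|S|=r).\tag{4}$$
The law $\pi$ is volume sampling [10]. Multiplying $X$ by a positive scalar does not change (4). Define
$$\Phi_r(X)=\sum_{|S|=r}\pi_S(I-K_SH_S)X(I-K_SH_S)^{\rm T}.$$

**Lemma 1.** Let $X=O\,{\rm diag}\{\mu_j\}O^{\rm T}>0$ with $O$ orthogonal. Then
$$\Phi_r(X)=O\,{\rm diag}\{\mu_j(1-p_j)\}O^{\rm T},\qquad p_j=\frac{\mu_je_{r-1}(\mu_{-j})}{e_r(\mu)}.\tag{5}$$
Moreover, if ${\rm Tr}f(X)\le r-1$, then $\Phi_r(X)\le f(X)$.

*Proof:* See A.1 in the Appendix.

Identity (5) is known [16], and comparisons based on Newton's inequalities are used in [12]. The proof is included for completeness. The relevance here is that $f(X)$ is the Kalman update for observing *all* coordinates in unit white noise. Exact random components can therefore be analyzed through an ordinary Kalman filter.

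**Lemma 2.** Suppose that $X>0$ and
$$A\Phi_r(X)A^{\rm T}+Q<X.\tag{6}$$
Under (3) and (4), the second moment of $x(t)-\hat x(t)$ converges to a matrix $P_\infty\le\Sigma+\Phi_r(X)$. The limit is the same for every deterministic initial estimate.

*Proof:* See A.2 in the Appendix.

Put $\theta=1/(4n^2)$. For $\alpha>0$, consider
$$X_\alpha=Af(X_\alpha)A^{\rm T}+Q/\alpha+\theta I.\tag{7}$$
This is the filtering Riccati equation with measurement matrix $I$, measurement noise covariance $I$, and positive definite process noise. It has a unique positive definite solution, to which its iteration from zero converges [14]. Call $\alpha$ *admissible* if ${\rm Tr}f(X_\alpha)\le r-1$.

**Theorem 1.** If $\alpha$ is admissible, then so is every larger value. The design (4) with $X=X_\alpha$ has a convergent error covariance, and
$$P_\infty\le\Sigma+\alpha f(X_\alpha)\le\Sigma+\alpha I,\qquad D\le\alpha(r-1).\tag{8}$$

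*Proof:* See A.2 in the Appendix.

The procedure is summarized below.

> **Algorithm 1** (for a given budget $r$)
>
> 1. Off line: compute $Q$, find a near-minimal admissible $\alpha$ by bisection, and store $X_\alpha$.
> 2. At node $i$, at time $t-d_i$: compute $s_i(t)$, draw $S(t)$ from (4) with the common seed, and send $H_{S(t)}s_i(t)$.
> 3. At the FC, at time $t$: add the packets and apply (3).

The $\binom nr$ probabilities and gains need not be stored. Sampling from (4) takes polynomial time [17], and applying $K_S$ requires solving one $r\times r$ linear system.

## IV. Performance and Stability Analysis

### A. Comparison with Optimal Linear Compression

For $k\ge1$ and $0<\rho<1$, define
$$h_\rho=\sum_{j=1}^n\ln^+\frac{\sigma_j^2}{\rho},\qquad
\kappa=\kappa_k(A)=k+2+\inf_{0<\rho<1}\Big\{k\ln\frac1{1-\rho}+h_\rho\Big\}.\tag{9}$$
Choosing $\rho=n/(n+k)$, or letting $\rho$ decrease to $\|A\|_2^2$, gives
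$$\kappa\le k\ln\Big(1+\frac nk\Big)+2k+2+\sum_j\ln^+\sigma_j^2,\tag{10}$$
$$\kappa\le k\ln\frac1{1-\|A\|_2^2}+k+2\qquad\text{if }\|A\|_2<1.\tag{11}$$

Three lemmas precede the main theorem. The first describes an arbitrary competitor.

**Lemma 3.** For a rank-$k$ linear scheme, let $Y(t)$ be the conditional covariance of $s(t)$ given $\omega,z(0),\dots,z(t)$. Then ${\rm E}\|s(t)-\hat x(t)\|^2\ge{\rm E}\,{\rm Tr}\,Y(t)$. Almost surely,
$$Y(t)=AY(t-1)A^{\rm T}+Q(t)-\Delta(t),\qquad\Delta(t)\ge0,\quad{\rm rank}\,\Delta(t)\le k.\tag{12}$$
Moreover, $Y(t)$ equals the covariance that would result if the realized $G(0),\dots,G(t)$ had been fixed in advance.

**Lemma 4.** Let $0\le Z\le P$, $R\ge0$ and $c=\rho/(1-\rho)$. Then
$$\ell_{c+1}(APA^{\rm T}+R)-\ell_{c+1}(AZA^{\rm T}+R)\le\ell_c(P)-\ell_c(Z)+h_\rho .$$

**Lemma 5.** Let $Z',Y,\Delta\ge0$, with $Z'\le Y+\Delta$ and ${\rm rank}\,\Delta\le k$. There is $Z\ge0$ with $Z\le Z'$, $Z\le Y$ and ${\rm rank}(Z'-Z)\le k$.

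*Proofs:* See A.3 in the Appendix.

**Theorem 2.** Under Assumption 1, for every $k\ge1$ and $\alpha>0$,
$${\rm Tr}f(X_\alpha)\le D_k^{\rm lin}/\alpha+\kappa-1.\tag{13}$$
Consequently, if $\kappa<r<n$, every positive $\alpha\ge D_k^{\rm lin}/(r-\kappa)$ is admissible, and
$$\boxed{\,D_r^{\rm ss}\le\frac{r}{r-\kappa}\,D_k^{\rm lin}.\,}\tag{14}$$

*Proof:* See A.4 in the Appendix.

**Remark 3.** Algorithm 1 uses neither $k$ nor $D_k^{\rm lin}$. Suppose its $\alpha$ is within a factor $r/(r-1)$ of the infimum of admissible values. By (8), that single design meets the bound (14) for all $k$ with $\kappa_k(A)<r$. If the infimum is zero, the excess MSE can be made arbitrarily small. The factor in (14) also bounds the ratio of total MSEs.

**Remark 4.** For $A=0$ one has $\kappa=k+2$, and (14) recovers the static theorem of [11] up to a constant shift. For general $A$, the proof avoids compounding by tracking a bounded log-determinant potential. Each component of (9) is the cost of one operation: $h_\rho$ pays for prediction, and $k\ln\frac1{1-\rho}+k$ pays for the competitor's message. Log-determinant accounting of information is familiar from sequential rate-distortion theory [18]. Here the messages are exact real numbers, and regularizing the determinant gives each of them a finite cost.

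### B. Lower Bounds

The static problem has no logarithmic term. The next theorem shows that the dynamic problem does, whichever selection scheme is used. Both lower bounds use $L=1$, $d_1=0$, $y_1=x$ and $x(0)=0$, so that $s=x$ and $\Sigma=0$.

**Theorem 3.** Let $k,r,N\ge1$ and $1\ge a_1\ge\dots\ge a_{N-1}>0$. Put
$$b_j=\prod_{i=1}^ja_i^2\quad(b_0=1),\qquad B_j=\sum_{i=0}^jb_i,\qquad\Lambda=\sum_{j=0}^{N-1}\frac{b_j}{B_j}.$$
For every power of two $n>2rkN$, there is an $n$-dimensional system with the following properties. The nonzero singular values of $A$ are $a_1,\dots,a_{N-1}$, each repeated $k$ times. Moreover, $0<D_k^{\rm lin}<\infty$, and
$$D_r^{\rm sel}\ge\Big(1-\frac{2rkN}n\Big)\Big(1+\frac{k\Lambda}r\Big)D_k^{\rm lin},\qquad k\Lambda\ge\kappa_k(A)-6k.\tag{15}$$

*Proof:* See A.5 in the Appendix.

**Corollary 1.** Fix $k\ge1$ and $\varepsilon>0$. Let $r^*(n)$ be the least $r$ for which $D_r^{\rm sel}\le(1+\varepsilon)D_k^{\rm lin}$ on all $n$-dimensional systems with $\|A\|_2\le1$. As $n\to\infty$ through powers of two,
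$$\Big(\frac1\varepsilon-o(1)\Big)k\ln n\le r^*(n)\le\Big(\frac1\varepsilon+1+o(1)\Big)k\ln n .$$
The upper bound is achieved with steady-state designs.

*Proof:* The upper bound follows from (10) and (14). For the lower bound, take all $a_j=1$ and $N=\lfloor n/\ln^2n\rfloor$. Then $\Lambda\ge\ln N=(1-o(1))\ln n$, and $rkN/n\to0$ for $r=O(\ln n)$. Apply (15). ∎

Thus, for small $\varepsilon$, adaptive schedules and time-varying estimators save almost nothing in the worst case. Within the steady-state class, the bound is also sharp when $r$ is comparable to $\kappa$.

**Theorem 4.** For every $c>0$ with $c\ne1$, there is a sequence of systems and budgets with $r/\kappa_1(A)\to c$ and $0<D_1^{\rm lin}<\infty$ such that:

(i) if $c>1$, then $D_r^{\rm ss}/D_1^{\rm lin}\to c/(c-1)$;

(ii) if $c<1$, then $D_r^{\rm ss}=\infty$.

*Proof:* See A.6 in the Appendix.

### C. Delay-Independent Stability Condition

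If only stability is required, fewer components suffice. Define
$$\tau(A)=\sum_{|\lambda_j|>1}\big(1-|\lambda_j|^{-2}\big).$$

**Theorem 5.** Let $1\le r<n$ and let Assumption 1 hold.

(i) If $r>\tau(A)$, then some $X>0$ satisfies (6). Hence a steady-state design with convergent error covariance exists, whatever the delays and the coordinates of the plant.

(ii) Let $A$ be diagonal, with $Q_w=I$, $L=1$, $d_1=0$, $y_1=x$ and $x(0)=0$. If $r\le\tau(A)$, then every i.i.d. selection independent of the plant has $D=\infty$, for every estimator.

*Proof:* See A.7 in the Appendix.

**Remark 5.** Among plants with given eigenvalue moduli, the decoupled one therefore needs the most components for stability. Coupling never raises the requirement, provided the gains in (3) exploit it.

## V. Numerical Examples

The following values are computed directly from the theorems.

**Example 1.** Take the first example of [1]:
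$$A=\begin{bmatrix}1.25&0\\1&1.1\end{bmatrix},\quad Q_w=20I,\quad C_1=[0\ \ 1],\quad Q_{v_1}=2.5,\quad r=1.$$
With delay $d$, the compensator of [1] propagates its error by the triangular matrices $A^d(I-H_S^{\rm T}H_S)A$. If component $j$ is sent with probability $\gamma_j$, mean-square stability requires $(1-\gamma_j)\lambda_j^{2(d+1)}<1$ for $j=1,2$. Since $\gamma_1+\gamma_2=1$, this forces
$$1.25^{-2(d+1)}+1.1^{-2(d+1)}>1.$$
The left side is about $0.827$ at $d=2$, so no probabilities work for $d\ge2$. In contrast, $\tau(A)\approx0.534<1$, and Theorem 5 gives a stable design for every $d$.

**Example 2.** Let $A=(2/n)\mathbf 1\mathbf 1^{\rm T}$, with no delay. Then $\mathbf 1^{\rm T}(I-H_S^{\rm T}H_S)A=2(1-r/n)\mathbf 1^{\rm T}$ for every $S$. Overwriting the received components and predicting the others is therefore unstable unless $r>n/2$. Since $\tau(A)=3/4$, one component suffices under (3). Also, $\rho=1/2$ gives $\kappa_1(A)\le3+\ln16<6$, so $D_{12}^{\rm ss}\le2D_1^{\rm lin}$ for all $n>12$.

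**Example 3.** If $\|A\|_2\le0.99$, then (11) gives $\kappa_5(A)<27$. Hence $D_{54}^{\rm ss}\le2D_5^{\rm lin}$ in every dimension $n>54$, for all sensors, noises and delays satisfying Assumption 1.

## VI. Conclusions

For linear Gaussian plants with known constant delays and a shared seed, random component selection with constant gains is within a factor $r/(r-\kappa)$ of optimal rank-$k$ linear compression whenever $\kappa<r<n$. The design comes from a standard Riccati equation. The logarithmic term in $\kappa$ is unavoidable for selection schemes, and the factor is asymptotically sharp for steady-state designs. Stability alone needs only $r>\tau(A)$.

Two questions are left open. For time-varying schedules with $r$ comparable to $\kappa$, a gap remains between (14) and (15). Also, Theorem 2 counts the total number of values retained by the competing FC. A link-by-link comparison for nodes without a shared seed is not provided.

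## Appendix

### A.1: The proof of Lemma 1

Expanding the product gives
$$(I-K_SH_S)X(I-K_SH_S)^{\rm T}=X-XH_S^{\rm T}X_S^{-1}H_SX.$$
The function $X\mapsto\sum_{|S|=r}\det X_S=e_r(\mu)$ has gradient $\sum_S(\det X_S)H_S^{\rm T}X_S^{-1}H_S$. At a diagonal matrix this gradient is ${\rm diag}\{e_{r-1}(\mu_{-j})\}$. The function is invariant under orthogonal conjugation, so
$$\sum_S\pi_SH_S^{\rm T}X_S^{-1}H_S=O\,{\rm diag}\{e_{r-1}(\mu_{-j})/e_r(\mu)\}O^{\rm T}.$$
This proves (5).

Now let ${\rm Tr}f(X)\le r-1$, which forces $r\ge2$. Put
$$a=\frac{e_r(\mu)}{e_{r-1}(\mu)},\qquad a_j^-=\frac{e_r(\mu_{-j})}{e_{r-1}(\mu_{-j})},\qquad a_j^+=\frac{e_{r-1}(\mu_{-j})}{e_{r-2}(\mu_{-j})}.$$
Newton's inequalities give $e_{r-1}^2\ge e_re_{r-2}$, so $a_j^-\le a_j^+$. The identity $e_i(\mu)=e_i(\mu_{-j})+\mu_je_{i-1}(\mu_{-j})$ shows that $a$ is a weighted mean of $a_j^-$ and $a_j^+$. Together with Euler's identity for $e_{r-1}$, it also gives
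$$\sum_j\frac{\mu_j}{\mu_j+1}\le r-1=\sum_j\frac{\mu_j}{\mu_j+a_j^+}\le\sum_j\frac{\mu_j}{\mu_j+a}.$$
Hence $a_j^-\le a\le1$, and $p_j=\mu_j/(\mu_j+a_j^-)\ge\mu_j/(\mu_j+1)$. Thus $\mu_j(1-p_j)\le\mu_j/(1+\mu_j)$. ∎

### A.2: The proofs of Lemma 2 and Theorem 1

Let $\tilde s=s-\hat x$. By (2) and (3),
$$\tilde s(t)=(I-K_{S(t)}H_{S(t)})\big(A\tilde s(t-1)+\nu(t)\big),$$
where $S(t)$, $\tilde s(t-1)$ and $\nu(t)$ are independent. Define the order-preserving linear maps
$$\mathcal T(M)=\sum_S\pi_S(I-K_SH_S)M(I-K_SH_S)^{\rm T},\qquad\mathcal L(M)=A\mathcal T(M)A^{\rm T}.$$
Let $\Xi(t)$ be the second moment of $A\tilde s(t-1)+\nu(t)$. Then
$${\rm E}\{\tilde s(t)\tilde s^{\rm T}(t)\}=\mathcal T(\Xi(t)),\qquad\Xi(t+1)=\mathcal L(\Xi(t))+Q(t+1).\tag{16}$$

Under (4), $\mathcal T(X)=\Phi_r(X)$. So (6) gives $\mathcal L(X)\le\beta X$ for some $\beta<1$. Every symmetric matrix lies between two multiples of $X$, and hence $\mathcal L^j\to0$ geometrically. For every initial value,
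$$\Xi(t)\to\sum_{j\ge0}\mathcal L^j(Q)\le\sum_{j\ge0}\mathcal L^j\big(X-\mathcal L(X)\big)=X.$$
Applying $\mathcal T$ and adding $\Sigma$ proves Lemma 2.

Each iterate of (7) from zero is nonincreasing in $\alpha$, because $f$ preserves order. The same is then true of $X_\alpha$ and ${\rm Tr}f(X_\alpha)$. If $\alpha$ is admissible, Lemma 1 gives
$$\Phi_r(\alpha X_\alpha)=\alpha\Phi_r(X_\alpha)\le\alpha f(X_\alpha).$$
By (7), $\alpha X_\alpha$ satisfies (6). Lemma 2 now gives (8). ∎

### A.3: The proofs of Lemmas 3–5

*Lemma 3.* Fix a horizon and collect the initial state and all noises in one Gaussian vector. Suppose that this vector is Gaussian given $\omega,z(0),\dots,z(t-1)$. Under this conditioning $G(t)$ is a constant matrix, so $z(t)$ consists of $k$ linear functionals of the vector. Conditioning on them preserves Gaussianity and subtracts a positive semidefinite matrix of rank at most $k$ from the covariance. That matrix depends only on $G(t)$ and the previous covariance. Induction proves the last assertion.

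Since $\nu(t)$ is independent of $(\omega,\mathbf y(t-1))$, the covariance of $s(t)$ just before $z(t)$ arrives is $AY(t-1)A^{\rm T}+Q(t)$. This gives (12). The error bound holds because the conditional mean minimizes the MSE. ∎

*Lemma 4.* For $M\ge I$ and $W\ge0$,
$$\frac{\det(M+W)}{\det M}=\det(I+W^{1/2}M^{-1}W^{1/2})\le\det(I+W).\tag{17}$$
In particular, $\ell_c$ is subadditive on positive semidefinite matrices.

Let $B=A/\sqrt\rho$, and let $W$ be the positive part of $BB^{\rm T}-I$. Then $\ln\det(I+W)=h_\rho$, and
$$R'=(c+1)R+I+W-BB^{\rm T}\ge0.$$
Put $M_P=I+(c+1)(APA^{\rm T}+R)$, and define $M_Z$ in the same way. Since $c/\rho=c+1$,
$$M_Z+W=BUB^{\rm T}+R',\qquad M_P=M_Z+BF^2B^{\rm T},$$
where $U=I+cZ$ and $F=(c(P-Z))^{1/2}$.

The matrix $J=(M_Z+W)^{-1/2}BU^{1/2}$ satisfies $JJ^{\rm T}\le I$. Hence $J^{\rm T}J\le I$, that is, $B^{\rm T}(M_Z+W)^{-1}B\le U^{-1}$. Therefore
$$\frac{\det(M_P+W)}{\det(M_Z+W)}=\det\big(I+FB^{\rm T}(M_Z+W)^{-1}BF\big)\le\det(I+FU^{-1}F)=\frac{\det(I+cP)}{\det(I+cZ)}.$$
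Finally, $\det M_P\le\det(M_P+W)$, and (17) gives $\det(M_Z+W)\le e^{h_\rho}\det M_Z$. Taking logarithms proves the lemma. ∎

*Lemma 5.* Two positive semidefinite matrices can be diagonalized by one congruence. To see this, reduce their sum to ${\rm diag}\{I,0\}$ and then diagonalize one of them orthogonally in the first block. Write
$$Z'=F\,{\rm diag}\{z_j\}F^{\rm T},\qquad Y=F\,{\rm diag}\{y_j\}F^{\rm T},$$
with $F$ invertible. Since $Z'-Y\le\Delta$, the matrix $Z'-Y$ has at most $k$ positive eigenvalues. By Sylvester's law of inertia, $z_j>y_j$ for at most $k$ indices. Take $Z=F\,{\rm diag}\{\min(z_j,y_j)\}F^{\rm T}$. ∎

### A.4: The proof of Theorem 2

Dividing all plant variables by $\sqrt\alpha$ reduces (13) to the case $\alpha=1$. Write $X=X_1$ and $P=f(X)$.

The function minimized in (9) is continuous, and its derivative is at least $k/(1-\rho)-n/\rho$ except at finitely many points. It is therefore nondecreasing for $\rho\ge n/(n+1)$. So it suffices to consider $\rho\le n/(n+1)$. Fix such a $\rho$ and put $c=\rho/(1-\rho)$, so that $c+1\le n+1$.

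Choose $t_0$ such that $\|Q(t)-Q\|_2\le\theta$ for $t>t_0$. For these $t$, (7) gives
$$APA^{\rm T}+Q(t)\le X\le APA^{\rm T}+Q(t)+2\theta I.\tag{18}$$
Fix a rank-$k$ linear scheme and a realization of the sequence (12).

*A common lower bound for the two covariances.* We construct $Z(t)\ge0$ with $Z(t)\le P$ and $Z(t)\le Y(t)$. Set $Z(t_0)=0$. Given $Z(t-1)$, put
$$Z^-(t)=AZ(t-1)A^{\rm T}+Q(t),\qquad Z'(t)=f(Z^-(t)).$$
By (18), $Z^-(t)\le X$, and hence $Z'(t)\le P\le I$. By (12),
$$Z'(t)\le Z^-(t)\le Y(t)+\Delta(t).$$
Lemma 5 supplies $Z(t)\ge0$ with $Z(t)\le Z'(t)$, $Z(t)\le Y(t)$ and ${\rm rank}(Z'(t)-Z(t))\le k$. This completes the induction.

Define the potential
$$V(t)=\ell_c(P)-\ell_c(Z(t)),\qquad 0\le V(t)\le\ell_c(P).$$

*Prediction.* By (18) and subadditivity,
$$\ell_{c+1}(X)-\ell_{c+1}(APA^{\rm T}+Q(t))\le2n\theta(c+1)\le1.$$
Lemma 4 then gives
$$\ell_{c+1}(X)-\ell_{c+1}(Z^-(t))\le V(t-1)+h_\rho+1.\tag{19}$$

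*Update.* For $M\ge0$, one has $I+cf(M)=(I+(c+1)M)(I+M)^{-1}$. Hence
$$\ell_c(f(M))=\ell_{c+1}(M)-\ell_1(M).$$
The function $\ln(1+u)-u/(1+u)$ is increasing on $[0,\infty)$. The ordered eigenvalues of $X$ dominate those of $Z^-(t)$. It follows that
$$\ell_1(X)-\ell_1(Z^-(t))\ge{\rm Tr}\,P-{\rm Tr}\,Z'(t).$$
Combining these two facts with (19) yields
$$\ell_c(P)-\ell_c(Z'(t))\le V(t-1)+h_\rho+1-{\rm Tr}\,P+{\rm Tr}\,Z'(t).\tag{20}$$

*The competitor's message.* The matrix $Z'(t)-Z(t)$ lies between $0$ and $I$ and has rank at most $k$. By subadditivity and $Z(t)\le Y(t)$,
$$\ell_c(Z'(t))-\ell_c(Z(t))\le k\ln(1+c),\qquad{\rm Tr}\,Z'(t)\le{\rm Tr}\,Y(t)+k.\tag{21}$$

Since $1+c=1/(1-\rho)$, (20) and (21) give
$${\rm Tr}\,P\le{\rm Tr}\,Y(t)+k+1+k\ln\frac1{1-\rho}+h_\rho+V(t-1)-V(t).$$
Average over $t_0<t<T$. The potential telescopes and contributes at most $\ell_c(P)/(T-t_0-1)$, a deterministic quantity tending to zero. Take expectations, apply Lemma 3, and take the lower limit in $T$. The infima over schemes and over $\rho$ then give (13).

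If $\alpha\ge D_k^{\rm lin}/(r-\kappa)$, then (13) gives ${\rm Tr}f(X_\alpha)\le r-1$. Theorem 1 gives $D_r^{\rm ss}\le\alpha(r-1)$ for all such positive $\alpha$, which implies (14). ∎

### A.5: The proof of Theorem 3

*Construction.* Let $U=[U_0,\dots,U_{N-1}]$ consist of $kN$ columns of a normalized $n\times n$ Hadamard matrix, in blocks of $k$ columns. Thus $U^{\rm T}U=I$, and all entries of $U$ are $\pm n^{-1/2}$. Put
$$\Pi=I-UU^{\rm T},\qquad A=\sum_{j=1}^{N-1}a_jU_jU_{j-1}^{\rm T},\qquad Q_w=n^2U_0U_0^{\rm T}+\Pi.$$
Then $A$ has the stated singular values, and
$$x(t)=\sum_{j=0}^{N-1}\sqrt{b_j}\,U_ju(t-j)+g(t).$$
Here $u(t)\sim\mathcal N(0,n^2I_k)$ and $g(t)\sim\mathcal N(0,\Pi)$ are independent white sequences for $t\ge1$, and both vanish for $t\le0$.

Sending $U_0^{\rm T}x(t)=u(t)$ leaves only $g(t)$ unknown. Hence $D_k^{\rm lin}\le n$.

The vector $g(t)$ is independent of the past. Observing $p$ linear functionals at time $t$ subtracts from its covariance a matrix of rank at most $p$ that is bounded by $\Pi$. Its remaining error is therefore at least $n-kN-p$. Taking $p=k$ shows $D_k^{\rm lin}>0$.

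*Lower bound for selection.* By Lemma 3, it suffices to bound ${\rm Tr}\,Y(t)$, for $t\ge N$, uniformly over deterministic schedules. Put $\zeta=rkN/n<1/2$. The error in the range of $\Pi$ is at least
$$n-kN-r\ge(1-2\zeta)n.$$

Next fix $0\le j<N$ and one scalar entry $\eta$ of $u(t-j)$. Reveal all other entries of the sequence $u$ to the FC. This can only reduce the conditional variance of $\eta$. At time $t-j+i$, for $0\le i\le j$, the FC then observes
$$\sqrt{b_i}\,\varphi\,\eta+H_Sg(t-j+i),$$
where $S$ is the set used at that time and $\varphi$ is a column of $H_SU_i$. Thus $\|\varphi\|^2=r/n$. The earlier observations carry no information on $\eta$.

The noises at different times are independent. Since $\|H_SU\|_F^2=\zeta$, each has covariance $H_S\Pi H_S^{\rm T}\ge(1-\zeta)I$. The inverse conditional variance of $\eta$ is therefore at most
$$\frac1{n^2}+\frac{rB_j}{(1-\zeta)n}\le\frac{1+\zeta}{1-\zeta}\cdot\frac{rB_j}n,$$
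where $\zeta\ge1/n$ was used. So the conditional variance is at least $(1-2\zeta)n/(rB_j)$.

Because $U_j^{\rm T}x(t)=\sqrt{b_j}\,u(t-j)$, summing over the orthogonal directions gives
$${\rm Tr}\,Y(t)\ge(1-2\zeta)\,n\,(1+k\Lambda/r).$$
This proves the first inequality in (15).

*Comparison of $\Lambda$ and $\kappa$.* As $b_j$ is nonincreasing,
$$\ln B_{N-1}=\sum_{j=0}^{N-2}\ln(1+b_{j+1}/B_j)\le\Lambda.$$
Let $m\ge1$ be the number of indices $j\in\{0,\dots,N-1\}$ with $b_j\ge1/e$. Then $B_{N-1}\ge m/e$, so $\ln m\le\Lambda+1$.

Take $\rho=e^{-1/m}$, for which $1/(1-\rho)\le m+1\le2m$. Since the $a_j$ are nonincreasing,
$$h_\rho=k\max_{0\le j<N}\ln(b_j\rho^{-j}).$$
For $j\le m$, one has $b_j\rho^{-j}\le e$. For $j>m$, one has $b_j\le b_m^{j/m}\le\rho^j$. Hence $h_\rho\le k$, and
$$\kappa\le k+2+k\ln(2m)+k\le k\Lambda+(3+\ln2)k+2\le k\Lambda+6k.\qquad∎$$

### A.6: The proof of Theorem 4

*Construction.* For a large integer $m$, put
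$$\lambda^2=e^{1/\sqrt m},\qquad r=\lceil c\sqrt m\rceil,\qquad q=\lceil m^2\lambda^{2m}\rceil,\qquad n=mq.$$
Divide the coordinates into $m$ blocks of size $q$. Let $u_b$ be the unit vector that is constant on block $b$ and zero elsewhere. Set
$$A=\lambda\sum_bu_bu_b^{\rm T},\qquad Q_w=I,\qquad\Pi=I-\sum_bu_bu_b^{\rm T}.$$
From (9), using $\rho=m/(m+1)$ for the upper bound,
$$\sqrt m\le\kappa_1(A)\le\sqrt m+\ln(m+1)+4.$$
Also $\tau=\tau(A)=m(1-\lambda^{-2})\sim\sqrt m$. Thus $r/\kappa_1(A)\to c$ and $r/\tau\to c$.

Sending the scalars $u_b^{\rm T}x(t)$ in cyclic order leaves an error of at most $m\lambda^{2m}$ in each. The white part $\Pi x(t)$ is treated as in A.5. Hence
$$0<m(q-1)-1\le D_1^{\rm lin}\le m(q-1)+m^2\lambda^{2m}\le n(1+1/m).\tag{22}$$

*A lower comparison sequence.* Consider any steady-state design. Equation (16) holds with $Q(t)=I$ and $\Xi(1)=I$. For $\Gamma>0$, let
$$\Gamma^S=\Gamma-\Gamma H_S^{\rm T}\Gamma_S^{-1}H_S\Gamma$$
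be the conditional covariance given the coordinates in $S$. Completing the square shows $(I-KH_S)\Gamma(I-KH_S)^{\rm T}\ge\Gamma^S$ for every gain $K$. Define
$$\Gamma(1)=I,\qquad\Gamma(t+1)=A\Big(\sum_S\pi_S\Gamma(t)^S\Big)A^{\rm T}+I.$$
By induction, $\Xi(t)\ge\Gamma(t)$, and the error second moment at time $t$ is at least $\sum_S\pi_S\Gamma(t)^S$.

Let $j_b$ be the number of selected coordinates in block $b$. Observing $j_b$ coordinates of $u_b\eta+g$, with $g\sim\mathcal N(0,\Pi)$, adds $j_b/(q-j_b)$ to the inverse variance of $\eta$. The blocks are independent. It follows that $\Gamma(t)=\Pi+\sum_b\psi_b(t)u_bu_b^{\rm T}$, where
$$\psi_b(1)=1,\qquad\psi_b(t+1)=1+\lambda^2\,{\rm E}\Big\{\frac{\psi_b(t)}{1+\psi_b(t)j_b/(q-j_b)}\Big\}.\tag{23}$$
The right side is increasing in $\psi_b(t)$, so $\psi_b(t)$ increases to a limit $\psi_b\in[1,\infty]$. Adding the errors along the $u_b$ and in the range of $\Pi$ gives
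$$D\ge m(q-1)-r+\lambda^{-2}\sum_b(\psi_b-1).\tag{24}$$

*The budget constraint.* Suppose $D<\infty$. Then all $\psi_b$ are finite. Put $\xi_b=\psi_b/(q-r)$. Since $j_b$ is an integer between $0$ and $r$, the limit of (23) gives
$$\lambda^{-2}\ge{\rm E}\Big\{\frac1{1+j_b\xi_b}\Big\}\ge1-\frac{\xi_b}{1+\xi_b}\,{\rm E}\{j_b\}.$$
Thus ${\rm E}\{j_b\}\ge(1-\lambda^{-2})(1+1/\xi_b)$. Let $\bar\xi$ be the mean of the $\xi_b$. Summing over $b$ and using convexity gives
$$r\ge\tau(1+1/\bar\xi).$$

In particular $r>\tau$. For $c<1$ this fails for all large $m$, which proves (ii).

For $c>1$, it gives $\bar\xi\ge\tau/(r-\tau)$. Since $r/q\to0$ and $\lambda\to1$, (24) yields
$$D_r^{\rm ss}\ge n\Big(1+\frac1{c-1}-o(1)\Big).$$
With (22), the lower limit of $D_r^{\rm ss}/D_1^{\rm lin}$ is at least $c/(c-1)$. Theorem 2 gives the matching upper limit. ∎

### A.7: The proof of Theorem 5

(i) For $\varepsilon>0$, consider the map
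$$X\mapsto\frac{A\Phi_r(X)A^{\rm T}+\varepsilon I}{{\rm Tr}\big(A\Phi_r(X)A^{\rm T}+\varepsilon I\big)}.$$
It is continuous on positive definite matrices. Since $0\le\Phi_r(X)\le X$, it maps the nonempty compact convex set
$$\Big\{X:\ {\rm Tr}\,X=1,\ X\ge\frac{\varepsilon}{\|A\|_2^2+n\varepsilon}I\Big\}$$
into itself. Brouwer's theorem gives $X^\varepsilon>0$ of unit trace and $\beta_\varepsilon>0$ with
$$A\Phi_r(X^\varepsilon)A^{\rm T}+\varepsilon I=\beta_\varepsilon X^\varepsilon.\tag{25}$$
If some $\beta_\varepsilon\le1$, then a large multiple of $X^\varepsilon$ satisfies (6), and Lemma 2 finishes the proof.

Suppose instead that all $\beta_\varepsilon>1$. Apply (5) to $X^\varepsilon$, with eigenvalues in decreasing order. Choose a sequence $\varepsilon\to0$ along which $O$, all $\mu_j$ and all $p_j$ converge. Let $m\ge1$ be the number of positive limiting eigenvalues.

By (5), $p_j$ is the probability that $j$ belongs to a random $r$-set $T$ with weight $\prod_{i\in T}\mu_i$. If $|T\cap\{1,\dots,m\}|<\min(m,r)$, then $T$ contains an index above $m$ and omits one that is at most $m$. Exchanging the two multiplies the weight by a factor tending to infinity. Such sets therefore have vanishing probability, and in the limit
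$$\sum_{j\le m}p_j=\min(m,r).$$

Let $F$ have as columns the first $m$ limiting eigenvectors, scaled by $\sqrt{\mu_j}$. Let $W={\rm diag}\{1-p_1,\dots,1-p_m\}$. Passing to the limit in (25) gives
$$FF^{\rm T}\le AFWF^{\rm T}A^{\rm T}.$$
Thus the range of $F$ is contained in that of $AF$, and the two are equal by dimension. So $AF=FB$ for an invertible $m\times m$ matrix $B$, whose eigenvalues are among those of $A$, with multiplicity.

The last inequality becomes $B^{-1}B^{-\rm T}\le W$. Schur's inequality states that the sum of squared eigenvalue moduli is at most the squared Frobenius norm. It gives
$$0<\sum_{j=1}^m|\lambda_j(B)|^{-2}\le{\rm Tr}\,W=m-\min(m,r).$$
Hence $m>r$ and
$$r\le\sum_{j=1}^m\big(1-|\lambda_j(B)|^{-2}\big)\le\tau(A),$$
a contradiction.

(ii) Let $\gamma_j$ be the probability that component $j$ is selected. Since $\sum_j\gamma_j=r\le\tau(A)$, some $j$ with $|\lambda_j|>1$ has $(1-\gamma_j)\lambda_j^2\ge1$.

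With probability $(1-\gamma_j)^l$, component $j$ is not sent at any of the times $t-l+1,\dots,t$. In that event, the noise $w_j(t-l)$ is independent of all received data and of the other noises. It then contributes $\lambda_j^{2(l-1)}$ to the conditional variance of $x_j(t)$. Every estimator therefore satisfies
$${\rm E}\|x(t)-\hat x(t)\|^2\ge\sum_{l=1}^t(1-\gamma_j)^l\lambda_j^{2(l-1)}\ge t\lambda_j^{-2},$$
so $D=\infty$. ∎
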